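# A smoothing Newton algorithm with a dimension-free iteration bound for contractive absolute value equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the absolute value equation (AVE) $Ax+B|x|=c$ when the singular values $\sigma_1\ge\dots\ge\sigma_n$ of $A^{-1}B$ are less than one. We introduce a smoothing Newton algorithm with one smoothing parameter for each coordinate. Given a singular value decomposition of $A^{-1}B$ and any $1\le r\le n$, it reduces the error of an arbitrary starting point by a factor $\varepsilon$ after solving
$$O\Big(\Big(\sqrt r+\frac1{1-\sigma_{r+1}}\Big)\ln\frac2\varepsilon\Big)$$
linear systems, up to a factor polylogarithmic in $2r/(1-\sigma_1)$, where $\sigma_{n+1}=0$. In exact arithmetic it stops at the solution after finitely many steps. The bound does not contain $n$ and needs no assumption on rank, symmetry or signs. For spectra obeying a power law, it improves on both the interior-point bound and the Picard bound by a power of $n$.

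**Keywords:** Absolute value equation, smoothing function, Newton-type algorithm, iteration complexity.

**AMS Subject Classification:** 65K10, 90C33, 90C60.

## 1 Introduction

This paper concerns the AVE
$$H(x):=Ax+B|x|-c=0,\tag{1}$$
with $A,B\in\mathbb R^{n\times n}$, $c\in\mathbb R^n$ and the absolute value taken componentwise. The equation goes back to Rohn [15] and is equivalent to the linear complementarity problem (LCP); see the survey [7]. We work under the following condition.

**Assumption 1.** *The matrix $A$ is nonsingular, and the singular values $\sigma_1\ge\dots\ge\sigma_n$ of $A^{-1}B$ satisfy $\sigma_1<1$.*

We put $\sigma_{n+1}=0$. By the contraction principle, (1) then has a unique solution $x^*$. Assumption 1 is weaker than the common condition $\sigma_{\max}(B)<\sigma_{\min}(A)$.

Earlier results on Newton-type methods for (1) are of two kinds. The first kind is asymptotic. Smoothing Newton algorithms for AVE were developed in [1, 8]. Yilmaz [18] proposed three further smoothing functions and a hybrid line search. His main result (Theorems 6–8 there) states global and quadratic convergence when $\sigma_{\max}(B)<\sigma_{\min}(A)$. Chen, Yu, Han and Ma [3] proved global and locally quadratic convergence of another algorithm whenever (1) is uniquely solvable for every $c$. These theorems do not bound the number of iterations.

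The second kind is quantitative. Under Assumption 1, Picard iteration halves the error in $O(1/(1-\sigma_1))$ steps. Also, (1) becomes a monotone LCP, for which interior-point methods halve the gap in $O(\sqrt n)$ steps [9]. The recent bound of [11] has the same order in the monotone case, and [4] obtains this order with a smoothing Newton method for cone programs. Better bounds are known for special structures. Up to logarithms, Lee and Sidford [10] replace $n$ by the rank for linear programs, and Vladu [17] obtains $n^{1/3}$ for symmetric M-matrices. Gordon [6] uses low rank to make LCP iterations cheaper, but their number remains of order $\sqrt n$.

We prove that, under Assumption 1 and up to logarithmic factors, the quantities $\sqrt n$ and $1/(1-\sigma_1)$ can be replaced by
$$\min_{1\le r\le n}\Big(\sqrt r+\frac1{1-\sigma_{r+1}}\Big).\tag{2}$$
Thus the $r$ largest singular values cost $\sqrt r$ steps, the others cost what they would cost in Picard iteration, and the two costs are added rather than multiplied. To our knowledge, this bound is new. We count linear systems in exact real arithmetic, with the singular value decomposition computed beforehand.

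Several ingredients come from earlier work. Applying Newton's method on a dominant subspace and fixed-point iteration on its complement is the idea of Shroff and Keller [16]. Smoothing by a density follows [2], and linearizing in the smoothing parameter follows [14]. Our coordinatewise parameters play the role of the weights in [10]. We choose them by the covariance equation of variational Gaussian approximation [13]. The stopping test is a generalized Newton step [12], used for finite termination in the manner of [5]. The additive form of (2) comes from a long step that succeeds whenever a certain energy loss is small (Lemma 2), together with a telescoping bound on these losses.

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\operatorname{sym}K=(K+K^T)/2$. Matrices and vector–matrix pairs carry the entrywise inner product, and $\|(y,Z)\|^2=\|y\|^2+\|Z\|_F^2$. The standard normal density and distribution function are $\phi$ and $\Phi$.

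Section 2 develops the smoothing technique and the algorithm, Section 3 gives examples, and Section 4 concludes.

## 2 Main Results

Let Assumption 1 hold and fix $1\le r\le n$. We use the constants
$$\rho=\max\{\sqrt{\sigma_1},\tfrac12\},\quad \theta=\max\{\sqrt{\sigma_{r+1}},\tfrac12\},\quad \kappa=\frac1{1-\rho},\quad h=1-\theta,\quad \ell=\sqrt{9+2\ln\kappa},$$
$$\eta=10^{-5}\ell^{-4},\quad \zeta=\frac{\eta}{100\ell},\quad \nu=\frac{\zeta}{10^4\ell},\quad \lambda_0=\frac{20\kappa\sqrt r}{\zeta},\quad \varepsilon_0=\lambda_0^{-8}.$$
Note that $1/\kappa\le h\le1/2$, $\kappa\le2/(1-\sigma_1)$ and $1/h\le2/(1-\sigma_{r+1})$.

### 2.1 Smoothing Techniques

Splitting the singular value decomposition after $r$ terms gives $-\rho^{-1}A^{-1}B=UV^T+N$, where $U,V\in\mathbb R^{n\times r}$, $U^TU=I$, $U^TN=0$ and
$$\rho^{-2}\|V^Tw\|^2+\theta^{-2}\|Nw\|^2\le\|w\|^2\qquad(w\in\mathbb R^n).\tag{3}$$
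Let $u_i^T$ and $v_i^T$ be the rows of $U$ and $V$, and let $b=A^{-1}c$. We write each point as $x=p+Uz$ with $U^Tp=0$, and define
$$F(z,w)=z-U^Tb-V^Tw,\qquad T(w)=(I-UU^T)b+Nw.$$
Then (1) says that $F(z,w)=0$ and $p=T(w)$ for $w=\rho|x|$.

We smooth $\rho|t|$ by
$$\psi(t,\tau)=\rho\,\mathbb E|t+\tau\xi|=\rho t\,\big(2\Phi(t/\tau)-1\big)+2\rho\tau\,\phi(t/\tau),$$
where $\xi$ is standard normal. This function is convex in $t$ and satisfies $0\le\psi-\rho|t|\le\tau$. Its partial derivatives are $\psi_t=\rho(2\Phi(t/\tau)-1)$ and $\psi_\tau=\tau\psi_{tt}=2\rho\phi(t/\tau)$. For $\tau=0$ we set $\psi=\rho|t|$, $\psi_t=\rho\operatorname{sgn}t$ and $\psi_\tau=0$. Put $\omega=1-|\psi_t|$.

**Proposition 1.** *At any $(t,\tau)$ with $\tau>0$, we have $\psi_\tau=\tau\psi_{tt}\le2\ell\omega$. If $e:=|\Delta t|+\ell|\Delta\tau|\le\tau/(10\ell)$, then the increments from $(t,\tau)$ to $(t+\Delta t,\tau+\Delta\tau)$ satisfy*
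$$|\Delta\psi_t|\le2\ell\omega e/\tau,\qquad|\Delta\psi-\psi_t\Delta t-\psi_\tau\Delta\tau|\le\ell\omega e^2/\tau.$$

*Proof.* Let $s=t/\tau$ and $m=\max\{1,|s|/\ell\}$. Then $\omega=1/\kappa+2\rho\Phi(-|s|)$. We claim that
$$2\rho\phi(s')m^2\le1.5\,\ell\omega\qquad\text{whenever }|s'-s|\le m/(9\ell).\tag{4}$$
If $|s|\le\ell$, this follows from $\phi(s')\le\exp(1/9)\phi(s)$, the Mills ratio bound $\phi(s)\le(1+|s|)\Phi(-|s|)$, and $\ell\ge3$. If $|s|>\ell$, then $s'^2/2\ge m^2(\ell^2/2-1/9)$. The function $m^2\exp(-m^2(\ell^2/2-1/9))$ decreases for $m\ge1$, so the left side of (4) is at most $1/\kappa\le\omega$.

Taking $s'=s$ gives the first assertion. Next, $\tau^+=\tau+\Delta\tau\ge89\tau/90$, and $s^+=(t+\Delta t)/\tau^+$ satisfies
$$|s^+-s|=|\Delta t-s\Delta\tau|/\tau^+\le me/\tau^+\le m/(9\ell).$$
By homogeneity, $\Delta\psi_t=\psi_t(s^+,1)-\psi_t(s,1)$, and the remainder equals
$$\tau^+\big[\psi(s^+,1)-\psi(s,1)-\psi_t(s,1)(s^+-s)\big].$$
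Both estimates now follow from (4) and Taylor's theorem. □

Fix a starting point $\bar x=\bar p+U\bar z\ne x^*$ and put $\alpha=\kappa\|A^{-1}H(\bar x)\|$. Then
$$\|\bar x-x^*\|\le\alpha\le2\kappa\|\bar x-x^*\|.$$

**Definition 1.** A *state* is a tuple $S=(p,\mu,z,C)$ with $U^Tp=0$, $\mu>0$, $z\in\mathbb R^r$ and $C\in\mathbb R^{r\times r}$ nonsingular. It determines
$$x=p+Uz,\quad\hat u_i=C^Tu_i,\quad\hat v_i=C^Tv_i,\quad\tau_i=\|\hat u_i\|,\quad\lambda=\mu/\alpha^2,\quad Y=(z-\bar z,C).$$
Let $w_i,D_i,\omega_i$ be the values of $\psi,\psi_t,\omega$ at $(x_i,\tau_i)$, and let $D=\operatorname{diag}(D_i)$ and $T=T(w)$. The regularized residual and its Jacobian in $z$ are
$$f=F(z,w)+\lambda(z-\bar z),\qquad J=(1+\lambda)I-V^TDU.$$
Finally, put
$$a=\mu^{-1}C^Tf,\quad K=\mu^{-1}C^TJC,\quad R=\operatorname{sym}K-I,\quad\Psi=\max\{\|R\|_F,\|a\|/\zeta\}.$$
The state is a *center* if $\Psi=0$, and it is *accurate* if $\Psi\le\varepsilon_0$.

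Quantities belonging to states $S'$, $S^+$ and so on carry the same mark. Indices with $u_i=0$ have $\tau_i=0$ in every state. They contribute no error terms below, and we omit them whenever Proposition 1 is used.

**Proposition 2.** *Let $S$ be a state with $\|R\|_F\le1$.*

*(i) For every matrix $Z$ with $r$ columns,*
$$\sum_i\omega_i\big(\|Z\hat u_i\|^2+\|Z\hat v_i\|^2\big)\le4\mu\|Z\|_F^2,\qquad\sum_i\big(\|Z\hat v_i\|-\|Z\hat u_i\|\big)^2\le4\mu\|Z\|_F^2.$$

*(ii) Let $S^+=(p,\mu,z+Cy,C(I+X))$, where $X$ is symmetric and $e:=\|y\|+\ell\|X\|_F\le1/(10\ell)$. Put $g=\mu^{-1}\sum_i\psi_\tau(x_i,\tau_i)(\tau_i^+-\tau_i)\hat v_i$. Then*
$$K^+=(I+X)(K+E)(I+X),\qquad a^+=(I+X)(a+Ky-g+g'),$$
*where $\|E\|_F\le8\ell e$, $\|g\|\le8\ell\|X\|_F$ and $\|g'\|\le4\ell e^2$.*

*Proof.* (i) Since $\|U\|,\|V\|\le1$,
$$2\mu\|Z\|_F^2\ge\mu\operatorname{tr}(ZKZ^T)\ge\sum_i\Big(\tfrac12\|Z\hat u_i\|^2+\tfrac12\|Z\hat v_i\|^2-|D_i|\,\|Z\hat u_i\|\,\|Z\hat v_i\|\Big).$$
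Each summand is at least half the corresponding summand in either assertion.

(ii) Put $e_i=|\hat u_i^Ty|+\ell\|X\hat u_i\|$. Then $|\tau_i^+-\tau_i|\le\|X\hat u_i\|$ and $e_i\le e\tau_i$. By (i) and the Cauchy–Schwarz inequality,
$$\mu^{-1}\sum_i\omega_ie_i\|Z\hat v_i\|\le4e\|Z\|_F,\qquad\mu^{-1}\sum_i\omega_i\|X\hat u_i\|\,\|Z\hat v_i\|\le4\|X\|_F\|Z\|_F.\tag{5}$$
We have $E=-\mu^{-1}\sum_i(D_i^+-D_i)\hat v_i\hat u_i^T$, and Proposition 1 gives $|D_i^+-D_i|\tau_i\le2\ell\omega_ie_i$. Likewise, $-\mu g'$ is the combination of the $\hat v_i$ whose coefficients are the Taylor remainders of $\psi$. These are at most $\ell e\,\omega_ie_i$ in modulus. Testing $E$ against matrices and $g,g'$ against vectors, we obtain the three bounds from (5) and $\psi_\tau\le2\ell\omega$. □

The next estimates compare states that may be far apart. From now on, $\Delta$ denotes a quantity of $S$ minus the same quantity of $S'$.

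**Proposition 3.** *(i) If $S$ and $S'$ have the same $p$ and $\mu$, then $\langle\Delta f,\Delta z\rangle+\langle\Delta(JC),\Delta C\rangle\ge0$.*

*(ii) Write $x^*=p^*+Uz^*$. Every center satisfies*
$$\theta^{-2}\|T-p^*\|^2+\kappa^{-1}\|z-z^*\|^2+\lambda\|Y\|^2\le\|p-p^*\|^2+3r\mu,\tag{6}$$
$$\lambda\|Y\|^2\le\frac2{3h}\|T-p\|^2+3r\mu.\tag{7}$$

*(iii) Let $S$ be accurate with $\lambda\le\lambda_0$, and let $S'$ be a center with $\mu'=(1-\gamma)\mu$, $0\le\gamma\le1/2$. Put $\Lambda=\min\{\lambda\|Y\|^2,\lambda'\|Y'\|^2\}$ and define the energy loss*
$$\mathcal E(S,S')=\|\Delta p\|^2+\gamma^2(4r\mu+\Lambda)+\Psi\mu-\theta^{-2}\|\Delta T\|^2.$$
*After multiplying $C'$ on the right by an orthogonal matrix, we have $C'=CP$ with $P$ symmetric positive definite, and*
$$\mathcal E(S,S')\ge\frac{\|\Delta z\|^2}{2\kappa}+\frac\mu2\|P^{1/2}-P^{-1/2}\|_F^2,\qquad\mathcal E(S,S')\ge\|\Delta x\|^2-\|\Delta w\|^2.\tag{8}$$

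*Proof.* For any two triples $(p,z,w)$ and $(p',z',w')$,
$$2\langle\Delta F,\Delta z\rangle\ge(2-\rho^2)\|\Delta z\|^2-\rho^{-2}\|V^T\Delta w\|^2.$$
Together with (3) and $1-\rho^2\ge3/(2\kappa)$, this gives
$$\theta^{-2}\|\Delta T\|^2+\frac3{2\kappa}\|\Delta z\|^2+\|\Delta x\|^2-\|\Delta w\|^2\le\|\Delta p\|^2+2\langle\Delta F,\Delta z\rangle.\tag{9}$$
Apply (9) to $(p,\,z+C\xi,\,\rho|x+UC\xi|)$ and its primed analogue, with the same standard normal vector $\xi\in\mathbb R^r$. For these triples $\|\Delta w\|\le\|\Delta x\|$. Gaussian integration by parts gives $\mathbb E[\rho|x_i+\hat u_i^T\xi|\,\xi]=D_i\hat u_i$. Taking expectations and using Jensen's inequality, we get
$$\theta^{-2}\|\Delta T\|^2+\frac3{2\kappa}\|\Delta z\|^2\le\|\Delta p\|^2+2\langle\Delta f,\Delta z\rangle+2\langle\Delta(JC),\Delta C\rangle-2\langle\Delta(\lambda Y),\Delta Y\rangle.\tag{10}$$
This proves (i).

(ii) The derivation of (10) also applies with $p'=p^*$, $z'=z^*$, $C'=0$ and $\lambda'=0$, in which case $f'=0$ and $T'=p^*$. At a center, $f=0$ and $\langle JC,C\rangle=r\mu$. Moreover,
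$$-2\lambda\langle Y,Y-Y'\rangle\le\lambda\|Y'\|^2-\lambda\|Y\|^2\le\mu-\lambda\|Y\|^2.$$
This gives (6). Then (7) follows from $1-\theta^2\ge3h/2$ and
$$\|p-p^*\|^2\le\theta^{-2}\|T-p^*\|^2+(1-\theta^2)^{-1}\|T-p\|^2.$$

(iii) An orthogonal right factor in $C'$ does not change $\tau'$, $f'$, $J'$, $T'$, $\|Y'\|$ or $\Psi'$. The polar decomposition of $C^{-1}C'$ therefore lets us assume $C'=CP$. We estimate the last three terms of (10).

Since $\operatorname{sym}K\succeq0.9I$ and $\|J\|\le2+\lambda_0$, we have
$$\|C^{-1}\|^2\le2\lambda_0/\mu.\tag{11}$$
Hence
$$2\langle f,\Delta z\rangle\le\kappa^{-1}\|\Delta z\|^2+\kappa\|f\|^2\le\kappa^{-1}\|\Delta z\|^2+\lambda_0^2\Psi^2\mu.$$

Next, $\Delta(\lambda Y)=\lambda'\Delta Y+\gamma\lambda Y=\lambda\Delta Y+\gamma\lambda Y'$. Completing the square in each form gives $-2\langle\Delta(\lambda Y),\Delta Y\rangle\le\gamma^2\Lambda$.

Finally, work in an orthonormal eigenbasis of $P$, with eigenvalues $\pi_j$. Put $m_j=\mu(1+R_{jj})$ and $\beta_j=|\pi_j^{1/2}-\pi_j^{-1/2}|$. Then
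$$\langle\Delta(JC),\Delta C\rangle=\sum_j\big[m_j(1-\pi_j)+\mu'(1-\pi_j^{-1})\big].$$
The $j$th summand equals both $(m_j-\mu')(1-\pi_j)-\mu'\beta_j^2$ and $(\mu'-m_j)(1-\pi_j^{-1})-m_j\beta_j^2$. Use the first form if $\pi_j\le1$ and the second otherwise. The summand is then at most
$$|m_j-\mu'|\beta_j-\tfrac\mu2\beta_j^2\le\mu(\gamma+R_{jj})^2-\tfrac\mu4\beta_j^2.$$
Thus $2\langle\Delta(JC),\Delta C\rangle\le4\gamma^2r\mu+4\Psi^2\mu-\frac\mu2\sum_j\beta_j^2$. Since $(\lambda_0^2+4)\Psi\le1$, the first inequality in (8) follows.

For the second, apply (9) directly to $(p,z,w)$ and $(p',z',w')$. Substitute $F=f-\lambda(z-\bar z)$ and repeat the first two estimates, with $z-\bar z$ in place of $Y$. □

### 2.2 Algorithm

The algorithm uses two operations. The first improves a state while $p$ and $\mu$ stay fixed.

**Newton step.** Set $C^+=C(I-\eta R)$ and $\tau_i^+=\|(C^+)^Tu_i\|$. Compute $z^+$ from
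$$J(z^+-z)=-f+\sum_i\psi_\tau(x_i,\tau_i)(\tau_i^+-\tau_i)v_i.\tag{12}$$
To *refine* a state means to repeat this step until the state is accurate.

The second operation moves to new parameters $(p',\mu')$, with $\lambda'=\mu'/\alpha^2$. It is a Newton iteration with a frozen matrix, in which each displacement is shortened by its current uncertainty before the nonlinear term is evaluated.

**Long step.** Put
$$J_1=J+(\lambda'-\lambda)I,\qquad f_1=f+(\lambda'-\lambda)(z-\bar z)-V^TD(p'-p),$$
$$\chi_i(t)=\psi(x_i+t,\tau_i)-w_i-D_it.$$
Start with $y=0$ and $\beta=\lambda_0$. While $\beta>\zeta/20$, do the following.

1. For each $i$, let $\hat t_i$ be the number of least modulus within distance $\beta\tau_i$ of $p_i'-p_i+\hat u_i^Ty$.
2. Replace $y$ by the solution of $J_1Cy=-f_1+\sum_i\chi_i(\hat t_i)v_i$, and halve $\beta$.

The result is the state $(p',\mu',z+Cy,C)$. The step *succeeds* if this state has $\Psi\le1/10$.

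**Adaptive Smoothing Newton Algorithm (ASNA)**

**Step 0.** Set $p^0=\bar p$, $\mu_0=\lambda_0\alpha^2$ and $k=0$. Refine $(p^0,\mu_0,\bar z,\alpha I)$ to obtain $S_0$.

**Step 1.** Let $x^k$ be the point $x$ of $S_k$. If $k$ is a multiple of $\lceil1/h\rceil$, solve $(A+B\operatorname{diag}(\operatorname{sgn}x^k))\hat x=c$, and stop if $H(\hat x)=0$.

**Step 2.** Let $p^{k+1}$ be the vector $T$ of $S_k$, and let $\mu_{k+1}=\theta\mu_k$. For $0\le s\le1$, put $(p(s),\mu(s))=(1-s)(p^k,\mu_k)+s(p^{k+1},\mu_{k+1})$.

**Step 3.** Starting from $S_k$, traverse $[0,1]$ by the following recursive rule. To traverse $[s,s']$, try a long step from the current state to $(p(s'),\mu(s'))$. If it succeeds, refine the result and make it current. Otherwise discard it and traverse the two halves of $[s,s']$ in order.

**Step 4.** Call the current state $S_{k+1}$, increase $k$ by one and return to Step 1.

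We first analyze the two operations.

**Lemma 1.** *If $\Psi\le1/10$, then the Newton step is well defined and $\Psi^+\le(1-\eta/2)\Psi$. The initial state in Step 0 has $\Psi\le1/10$, and a center exists for every $(p,\mu)$.*

*Proof.* Use the notation of Proposition 2 with $X=-\eta R$. Equation (12) reads $Ky=g-a$, and $\operatorname{sym}K\succeq0.9I$. Hence $\|y\|\le9\ell\eta\Psi$ and $e\le10\ell\eta\Psi\le1/(10\ell)$. It follows that
$$\|E\|_F\le80\ell^2\eta\Psi,\qquad\|g'\|\le400\ell^3\eta^2\Psi^2\le0.04\,\zeta\Psi,\qquad\|a^+\|\le0.05\,\zeta\Psi.$$
Proposition 3(i), divided by $\mu$, gives
$$0\le\langle g'-a,y\rangle+\langle KX,X\rangle+\langle EX,X\rangle+\langle E,X\rangle.$$
The first three terms are at most $0.094$, $1.1$ and $10^{-5}$ times $\eta^2\Psi^2$, respectively. Thus $\langle E,R\rangle\le1.2\eta\Psi^2$, and
$$\|(1-2\eta)R+\operatorname{sym}E\|_F^2\le\big[(1-2\eta)^2+2.4\eta+6400\ell^4\eta^2\big]\Psi^2\le(1-0.75\eta)^2\Psi^2.$$
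The matrix $R^+=(I+X)(I+R+\operatorname{sym}E)(I+X)-I$ differs from $(1-2\eta)R+\operatorname{sym}E$ by at most $2.1\eta\Psi^2\le0.21\eta\Psi$ in Frobenius norm. This proves the contraction.

At the initial state, $\|f\|\le\alpha/\kappa+\|\tau\|\le2\alpha\sqrt r$. Hence $\|a\|$ and $\|R\|_F$ are both at most $2\sqrt r/\lambda_0\le\zeta/10$.

Along repeated Newton steps, $\|X\|_F$ and $\|y\|$ decay geometrically. So $z$ converges, $C$ converges to a nonsingular matrix, and the limit is a center. Since $\Psi$ is continuous, the set of parameters $(p,\mu)$ that have a center is nonempty and open. It is also closed in the connected set $\ker U^T\times(0,\infty)$. Indeed, at centers (6) bounds $Y$, and $C^TC\succeq\mu(2+\lambda)^{-1}I$, so we can pass to a convergent subsequence. Hence every $(p,\mu)$ has a center. □

**Lemma 2.** *In the setting of Proposition 3(iii), if $\mathcal E(S,S')\le\nu^2\mu$, then the long step from $S$ to $(p',\mu')$ succeeds.*

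*Proof.* By (8), both $\|P-I\|_F$ and $\|P^{-1}-I\|_F$ are at most $2\nu$. Let $S^\circ=(p',\mu',z',C)$. Proposition 2(ii) at $S'$, with $y=0$ and $X=P^{-1}-I$, gives
$$\|a^\circ\|\le17\ell\nu,\qquad\|R^\circ\|_F\le17\ell^2\nu.\tag{13}$$
We show that the slopes of $S$ and $S^\circ$ are close in an averaged sense, and then that the long step ends near $S^\circ$. Put
$$t_i=x_i'-x_i,\qquad\Omega_i=\Big|\int_{x_i}^{x_i'}\omega(t,\tau_i)\,dt\Big|,\qquad\delta_i=|\tau_i'-\tau_i|,\qquad\Gamma_i=|D_i^\circ-D_i|.$$

*A bound on the integrals.* We have $\delta_i\le\|(P-I)\hat u_i\|\le2\nu\tau_i$. Proposition 2(i) at $S^\circ$ gives $\sum_i\omega_i^\circ\delta_i^2\le16\nu^2\mu$. Proposition 1 gives $e_i:=|w_i'-w_i^\circ|\le3\ell\omega_i^\circ\delta_i$. Since $|w_i^\circ-w_i|\le|t_i|-\Omega_i$,
$$t_i^2-(w_i'-w_i)^2\ge|t_i|\Omega_i-2|t_i|e_i-e_i^2.$$
By Proposition 1, $\ln\omega(\cdot,\tau_i)$ is Lipschitz with constant $2\ell/\tau_i$. Hence $\omega(\cdot,\tau_i)\ge\omega_i^\circ/2$ within distance $24\ell\delta_i\le\tau_i/(4\ell)$ of $x_i'$. If $|t_i|\ge24\ell\delta_i$, it follows that $\Omega_i\ge4e_i$. Otherwise $2|t_i|e_i\le144\ell^2\omega_i^\circ\delta_i^2$. In both cases,
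$$t_i^2-(w_i'-w_i)^2\ge\tfrac12|t_i|\Omega_i-153\ell^2\omega_i^\circ\delta_i^2.$$
Summing and using the second inequality in (8), we obtain
$$\sum_i|t_i|\Omega_i\le(70\ell\nu)^2\mu.\tag{14}$$

*A bound on the slopes.* Proposition 1 gives $\tau_i\Gamma_i\le2\ell\Omega_i$. Monotonicity of $\psi_t$ gives $\Omega_i\le(\omega_i+\Gamma_i)|t_i|$. Therefore
$$\tau_i\Gamma_i\le2\ell\sqrt{(\omega_i+\Gamma_i)|t_i|\Omega_i}.$$
Fix a unit row vector $Z$, and put $G_i=|Z\hat v_i|$ and $\Theta=\mu^{-1}\sum_i\tau_i\Gamma_iG_i$. If $G_i\le2\tau_i$, then $\Gamma_iG_i^2\le2\tau_i\Gamma_iG_i$. Otherwise $\Gamma_iG_i^2\le8(G_i-|Z\hat u_i|)^2$, because $\Gamma_i\le2$ and $|Z\hat u_i|\le\tau_i$. By Proposition 2(i),
$$\sum_i(\omega_i+\Gamma_i)G_i^2\le(36+2\Theta)\mu.$$
The Cauchy–Schwarz inequality and (14) now give $\Theta\le140\ell^2\nu\sqrt{36+2\Theta}$, so $\Theta\le1/100$. As $Z$ was arbitrary,
$$\Big\|\mu^{-1}\sum_is_i\hat v_i\Big\|\le\frac1{100}\qquad\text{whenever }|s_i|\le\tau_i\Gamma_i\text{ for all }i.\tag{15}$$

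*The iteration.* Let $y^*=C^{-1}(z'-z)$ and $K_1=\mu^{-1}C^TJ_1C$. Since $J_1=(1-\gamma)J+\gamma(I-V^TDU)$, we have $\operatorname{sym}K_1\succeq0.45I$. So the iteration is well defined and $\|K_1^{-1}\|\le3$. Also,
$$f^\circ=f_1+J_1Cy^*-\sum_i\chi_i(t_i)v_i.$$
We claim that $\|y-y^*\|\le\beta$ throughout. This holds initially by (8) and (11). If it holds before a pass, then $\hat t_i$ lies between $0$ and $t_i$, and $|\hat t_i-t_i|\le2\beta\tau_i$. Between $0$ and $t_i$ the derivative of $\chi_i$ has modulus at most $\Gamma_i$. By (13), (15) and $\beta>\zeta/20$, the new $y$ satisfies
$$\|K_1(y-y^*)\|\le\frac{2\beta}{100}+17\ell\nu\le\frac\beta{16}.$$
Hence $\|y-y^*\|\le\beta/2$, which proves the claim.

On exit, $\tilde y=y-y^*$ satisfies $\|\tilde y\|\le\zeta/20$ and $\|K_1\tilde y\|\le\zeta/160$. Moreover,
$$K^\circ\tilde y=\frac\mu{\mu'}\Big(K_1\tilde y-\mu^{-1}\sum_i(D_i^\circ-D_i)(\hat u_i^T\tilde y)\hat v_i\Big),$$
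so (15) gives $\|K^\circ\tilde y\|\le\zeta/50$. By Proposition 2(ii) at $S^\circ$, the resulting state has
$$\|a\|\le17\ell\nu+\frac\zeta{50}+4\ell\Big(\frac\zeta{20}\Big)^2\le\frac\zeta{10},\qquad\|R\|_F\le17\ell^2\nu+\frac{8\ell\zeta}{20}\le\frac1{10}.\qquad\square$$

**Theorem 1.** *Let Assumption 1 hold, let $1\le r\le n$, and put $L=\ln\big(2r/(1-\sigma_1)\big)$. For every starting point $\bar x\ne x^*$, ASNA is well defined and has the following properties in exact arithmetic.*

*(i) For every $\varepsilon\in(0,1)$, it produces a point $x$ with $\|x-x^*\|\le\varepsilon\|\bar x-x^*\|$ after solving at most*
$$O\Big(\Big(\sqrt r+\frac1{1-\sigma_{r+1}}\Big)L^6\Big(L+\ln\frac1\varepsilon\Big)\Big)\tag{16}$$
*linear systems, including those in failed long steps. The implied constant is absolute.*

*(ii) It stops with $\hat x=x^*$. This happens within the bound (16) for any $\varepsilon\in(0,1)$ such that $\varepsilon\|\bar x-x^*\|$ is less than every nonzero $|x_i^*|$.*

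*Proof.* We disregard the stopping test until the end. By Lemma 1 and (8), centers with given $(p,\mu)$, $\mu\le\mu_0$, exist and share the same $T$ and $z$. Denote these by $\mathcal T(p,\mu)$ and $z(p,\mu)$. By (8), every accurate state with these parameters satisfies
$$\theta^{-2}\|T-\mathcal T(p,\mu)\|^2+(2\kappa)^{-1}\|z-z(p,\mu)\|^2\le\varepsilon_0\mu.\tag{17}$$
Write $\mathcal T_k=\mathcal T(p^k,\mu_k)$ and, within iteration $k$, $\mathcal T(s)=\mathcal T(p(s),\mu(s))$. Put
$$q_k=\|p^{k+1}-p^k\|,\qquad\bar q_k=\|\mathcal T_k-p^k\|+\sqrt{\varepsilon_0\mu_k}.$$
By (17), $q_k\le\bar q_k$.

*The size of the updates.* We show by induction that, for every iteration reached,
$$\bar q_k\le7\sqrt{hr\mu_k}.\tag{18}$$
At a center for $(p^0,\mu_0)$, (6) gives $\|Y\|\le2\alpha\sqrt r$. Thus $\|w-\rho|\bar x|\|\le\|z-\bar z\|+\|C\|_F\le3\alpha\sqrt r$. Since $\|T(\rho|\bar x|)-\bar p\|\le\alpha$, we get $\|\mathcal T_0-p^0\|\le4\alpha\sqrt r\le4\sqrt{hr\mu_0}$. This gives (18) for $k=0$.

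Suppose (18) holds for $k$. Apply $\mathcal E\ge0$ to centers at $0$ and $s$, and use (7) at $0$. This gives
$$\|\mathcal T(s)-\mathcal T_k\|^2\le\theta^2\Big[\Big(1+\frac{2h}3\Big)\bar q_k^2+7h^2r\mu_k\Big]\le49hr\mu_{k+1}\Big(1-\frac h6\Big).\tag{19}$$
By (17), it follows that
$$\bar q_{k+1}\le7\sqrt{hr\mu_{k+1}}\,(1-h/12)+2\sqrt{\varepsilon_0\mu_k}\le7\sqrt{hr\mu_{k+1}},$$
which completes the induction.

*The error.* By (6), $\|\mathcal T_k-p^*\|\le\theta\|p^k-p^*\|+\sqrt{3r\mu_k}$. With (18), this yields $\|p^k-p^*\|\le7\kappa\sqrt{r\mu_k}$. Using (6) and (17) for the $z$-component, we obtain
$$\|x^k-x^*\|\le12\kappa^{3/2}\sqrt{r\mu_k}\le\lambda_0^3\,\theta^{k/2}\|\bar x-x^*\|.\tag{20}$$

*The long steps in one iteration.* By (17)–(19), $\|\mathcal T(s)-p(s)\|\le14\sqrt{hr\mu_k}$. So (7) gives $\lambda\|Y\|^2\le134r\mu_k$ for all centers on the segment. Put $W_k=q_k^2+600h^2r\mu_k$ and
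$$\mathcal E_k(s,s')=(s'-s)^2W_k-\theta^{-2}\|\mathcal T(s')-\mathcal T(s)\|^2\qquad(0\le s<s'\le1).$$
Between $s$ and $s'$ we have $\gamma\le2h(s'-s)$. Hence Proposition 3(iii), applied to two centers, gives $\mathcal E_k(s,s')\ge0$.

Now let $S$ be an accurate state at $s$, let $S'$ be a center at $s'$, and write $\mu=\mu(s)\ge\mu_k/2$. By (17) and $W_k\le350r\mu$,
$$\mathcal E(S,S')-\mathcal E_k(s,s')\le\varepsilon_0\mu+2\sqrt{W_k\varepsilon_0\mu}\le\lambda_0^{-3}\mu\le\tfrac12\nu^2\mu.$$
By Lemma 2, a long step over $[s,s']$ can therefore fail only if $\mathcal E_k(s,s')>\nu^2\mu_k/4$.

By the Cauchy–Schwarz inequality, the sum of $\mathcal E_k$ over the $2^j$ dyadic intervals of length $2^{-j}$ is at most $2^{-j}\mathcal E_k(0,1)$. Put $Q_k=4\mathcal E_k(0,1)/(\nu^2\mu_k)$. Then at most $\min\{2^j,2^{-j}Q_k\}$ steps of length $2^{-j}$ fail, and so at most $4\sqrt{Q_k}$ steps fail in all. Thus Step 3 ends after at most $1+8\sqrt{Q_k}$ long steps. In particular, ASNA is well defined.

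*Summation over the iterations.* By (17), $\|\mathcal T_{k+1}-\mathcal T_k\|\ge q_{k+1}-2\sqrt{\varepsilon_0\mu_k}$. With (18), this gives $\|\mathcal T_{k+1}-\mathcal T_k\|^2\ge q_{k+1}^2-h^2r\mu_k$. Hence
$$\frac{\mathcal E_k(0,1)}{\mu_k}\le\frac{q_k^2}{\mu_k}-\frac{q_{k+1}^2}{\mu_{k+1}}+604h^2r.$$
For $m\ge1/h$, the sum over $k<m$ is at most $49hr+604mh^2r\le653mh^2r$. By the Cauchy–Schwarz inequality, the number of long steps in the first $m$ iterations is at most
$$m+8\sum_{k<m}\sqrt{Q_k}\le m+416\,mh\sqrt r/\nu.\tag{21}$$
We have $\ell^2=O(L)$, $\ln\lambda_0=O(L)$ and $1/\nu=O(L^3)$. A long step solves $O(L)$ systems. By Lemma 1, a refinement solves $O(\eta^{-1}\ln\lambda_0)=O(L^3)$ systems. By (20), it suffices to take $m=\lceil2h^{-1}\ln(\lambda_0^3/\varepsilon)\rceil$. Substituting in (21) proves (i).

For (ii), (20) shows that for all $k\ge m$ we have $\operatorname{sgn}x_i^k=\operatorname{sgn}x_i^*$ whenever $x_i^*\ne0$. Thus $x^*$ solves the linear system in Step 1, whose matrix is nonsingular because $\sigma_1<1$. This system is solved at some $k\in[m,m+\lceil1/h\rceil]$, and the algorithm then stops. □

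**Remark 1.** Only $O(L+\ln(1/\varepsilon))$ of the systems in (16), those of Step 1, have order $n$. Each of the others has order $r$ and is formed and solved in $O(nr^2)$ operations, including evaluations of $\phi$ and $\Phi$. Each pass through Step 2 also needs one product with $N$.

**Remark 2.** Convexity of $\psi$ keeps its slope in $[-\rho,\rho]$. The three smoothing functions of [18] have slopes that exceed one. They equal $4\sqrt2/(3\sqrt3)$, $\tanh1+\operatorname{sech}^21$ and $\sqrt2$ at $t=\sqrt2\tau$, $t=\tau$ and $t=\tau/\sqrt2$, respectively, and they vanish at $t=0$. Each slope therefore takes the value $1/0.95$, and for $n=1$, $A=1$, $B=-0.95$ the Newton matrix is singular at that point. So the nonsingularity statement in [18, Theorem 4] needs a stronger hypothesis. No result of [18] is used above.

## 3 Examples

We evaluate the bound for three classes of problems. Here $\tilde O$ hides powers of $\ln n$ and constants depending on fixed numbers $d>0$ and $c_0\in(0,1]$.

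**Example 1.** Suppose that $1-\sigma_j\ge c_0(j/n)^{1/d}$ for all $j\le n$. With $r=\lceil n^{2/(d+2)}\rceil$, both terms in (2) are $O(n^{1/(d+2)})$. So ASNA solves
$$\tilde O\big(n^{1/(d+2)}\ln(2/\varepsilon)\big)\tag{22}$$
linear systems. The interior-point and Picard bounds for this class have exponents $1/2$ and $1/d$, both larger than $1/(d+2)$.

For instance, take $B=-I$ and any $A$, symmetric or not, with singular values $1+j/n$. Then $B$ has full rank, the hypothesis of [18] holds, and $d=1$. The bound is of order $n^{1/3}$, compared with $n^{1/2}$ and $n$.

**Example 2.** Consider the LCP $y\ge0$, $My+q\ge0$, $y^T(My+q)=0$. Let $M$ be symmetric, with increasing eigenvalues satisfying $c_0(j/n)^{2/d}\le m_j\le1$. Normalized discrete Dirichlet Laplacians in dimension $d$ have such spectra, but we assume nothing about the sparsity or signs of $M$.

The substitution $y=|x|+x$, $My+q=\beta(|x|-x)$ gives (1) with $A=M+\beta I$, $B=M-\beta I$ and $c=-q$. The singular values of $A^{-1}B$ are
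$$\frac{|m_j-\beta|}{m_j+\beta}\le1-\min\Big\{\frac{m_j}\beta,\frac\beta{m_j}\Big\}.$$
Choose $\beta=n^{-1/(d+2)}$ and $r=\lceil\beta^{-2}\rceil$. For $j>r$ we have $m_j\ge c_0\beta^2$, so $1-\sigma_{r+1}\ge c_0\beta$. Thus (22) holds again. For $d=2$ it gives $n^{1/4}$, whereas both classical bounds give $n^{1/2}$.

**Example 3.** Suppose that $\sigma_1=1$ and $\sigma_{r+1}<1$, and that (1) has a solution $x^*$. Replace $B$ by $(1-\varepsilon)B$, and let $x_\varepsilon$ solve the new equation. Then
$$\|x_\varepsilon-x^*\|\le(1-\varepsilon)\|x_\varepsilon-x^*\|+\varepsilon\|x^*\|,$$
so $\|x_\varepsilon\|\le2\|x^*\|$ and $\|A^{-1}H(x_\varepsilon)\|\le2\varepsilon\|x^*\|$. Apply Theorem 1 to the new equation with $\bar x=0$. Since $A^{-1}H$ is $2$-Lipschitz, we obtain a point with $\|A^{-1}H(x)\|\le6\varepsilon\|x^*\|$ after solving
$$O\Big(\Big(\sqrt r+\frac1{1-\sigma_{r+1}}\Big)\ln^7\frac{2r}\varepsilon\Big)$$
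linear systems.

## 4 Conclusions

For AVE with $\|A^{-1}B\|<1$, we have given a smoothing Newton algorithm that terminates finitely and has a global iteration bound. Up to logarithmic factors, the bound is the quantity (2). It contains the interior-point and Picard bounds as extreme cases and improves on both for spectra obeying a power law.

The result gives no gain over $\sqrt n$ when a fixed proportion of the singular values lie within $n^{-1/2}$ of one. It also does not cover all the uniquely solvable equations treated asymptotically in [3]. The constants were chosen to simplify the proofs, and we make no claim about practical speed. Reducing the logarithmic factors and avoiding the initial singular value decomposition are natural next questions.
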